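# The Convex Quadratic Shortest Path Problem: A Polylogarithmic Semidefinite Gap on Acyclic Graphs and the Limits of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the strength of lower bounds for the convex Quadratic Shortest Path Problem, in which a path costs $x^\top Qx$ for a positive semidefinite matrix $Q$ with non-negative entries. We prove that on every acyclic graph with $m$ arcs, the standard semidefinite relaxation is within a factor $O(\log^7 m)$ of the optimum. The proof rounds a semidefinite solution by a random walk that carries a logarithmic number of random labels. The gap can be $\Omega(\log m)$ on series-parallel graphs. On $n$-node graphs with cycles it can be $\Omega(\sqrt n)$, but applying the relaxation to the time-expanded graph restores the factor $O(\log^7 m)$. In contrast, every linear relaxation of polynomial size whose constraints do not depend on the costs has gap $\Omega(n)$. This already holds on a chain of $n$ nodes joined by polynomially many parallel arcs, where the semidefinite gap is at most 2.

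**Keywords:** Shortest path problem, Quadratic 0–1 optimization, Semidefinite programming, Integrality gap, Extended formulations.

## 1. Introduction

The Quadratic Shortest Path Problem (QSPP) asks for an $s$–$t$ path whose incidence vector $x$ minimizes $x^\top Qx+c^\top x$, where all entries of $Q$ and $c$ are non-negative. Rostami et al. [20] showed that it cannot be approximated unless P = NP. For the *convex* QSPP, where $Q$ is also positive semidefinite, they proved APX-hardness. They also showed that ignoring all off-diagonal entries loses at most a factor $n$, the number of nodes.

Exact methods for the QSPP depend on lower bounds, and the bounds in use come from linearization or from semidefinite programming. In this paper we ask whether these bounds are provably better on convex instances than ignoring the interactions between arcs. For the usual linearizations they are not, up to a constant factor. On acyclic graphs, however, the standard semidefinite bound reduces the loss from linear to polylogarithmic.

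### 1.1. Applications and Related Work

The convex QSPP models route choice under non-negatively correlated travel times. The variance of the route may be constrained [22] or added to its mean [21].

Three lower bounds are developed in [20]: a Gilmore–Lawler bound, an iterated reformulation of it, and the relaxation of a mixed integer linear program. Such bounds are closely related to the first level of the reformulation-linearization technique (RLT) [1]. Hu and Sotirov [12] derived semidefinite relaxations of the QSPP and used them for Branch-and-Bound. The relaxation we analyze is of the same kind.

The closest theoretical work is by Makarychev, Ovsiankin and Tani [17]. They study shortest paths with vector costs, and note that their Euclidean case covers the matrices considered here. For the squared norm, they round a semidefinite relaxation within a factor $O(d)$ on series-parallel graphs of depth $d$, which can be linear in $n$. On arbitrary graphs they obtain a logarithmic factor from a sum-of-squares relaxation of logarithmic degree, and hence of quasi-polynomial size. Their rounding conditions on the middle arc of the path and recurses, so every level of the recursion uses up part of the degree. Carlson, Makarychev and Mosenzon [5] proved hardness of approximation within $\Omega(\log n/(\log\log n)^2)$ under a complexity assumption.

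Relaxations of quasi-polynomial size also underlie the polylogarithmic guarantees of [16] for robust paths and of [2] for dynamic programs with packing constraints. For recent polynomial-time progress on a related maximization problem, see [19]. We are not aware of an earlier polylogarithmic bound on the gap of the standard semidefinite relaxation on acyclic graphs.

Lower bounds on the size of linear formulations originate with Yannakakis [23]. Approximate versions, including separations between linear and semidefinite programs, appear in [3, 4, 6, 15].

### 1.2. Main Contributions

Our main result, Theorem 3.1, bounds the gap of the standard semidefinite relaxation by $O(\log^7m)$ on acyclic graphs. Thus a single matrix variable indexed by the arcs is enough for a polylogarithmic guarantee. The rounding uses no conditioning and preserves all arc probabilities exactly. Time expansion extends the guarantee to arbitrary graphs.

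We then show that a logarithmic loss is necessary for this relaxation (Theorem 4.1), and that time expansion cannot simply be omitted (Theorem 4.2).

Finally, Theorem 5.2 gives a trade-off between size and gap for all linear relaxations with cost-independent constraints. When parallel arcs are allowed, no such relaxation of polynomial size improves the factor $n$ of [20] by more than a constant. Table 1 collects the results.

| BOUND | general | acyclic | series-parallel |
|---|---|---|---|
| bounds of [20], first-level RLT | $\Omega(n)$ | $\Omega(n)$ | $\Omega(n)$ |
| any cost-independent LP of polynomial size | $\Omega(n)^*$ | $\Omega(n)^*$ | $\Omega(n)^*$ |
| semidefinite: gap at least | $\Omega(\sqrt n)$ | $\Omega(\log m)$ | $\Omega(\log m)$ |
| semidefinite: gap at most | $O(\log^7m)^\dagger$ | $O(\log^7m)$ | $O(\log^7m)$ |

Table 1: Worst-case gaps for the convex QSPP. Entries marked $*$ use polynomially many parallel arcs. The entry marked $\dagger$ refers to the time-expanded graph.

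Several ingredients of the rounding have known origins. Adding memory to a Markov chain to suppress diffusive behavior is the idea of lifting [7, 9]. Forcing mixing by routing a random projection comes from the cut-matching game [14]. The analysis uses Rademacher–Menshov chaining, a forward–backward martingale decomposition in the manner of Lyons and Zheng [18], and the entropy proof of the level-one inequality [13]. The proof of Theorem 5.2 adapts the rectangle decompositions of [11, 15].

## 2. Problem Formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes, none isolated, and $m\ge2$ arcs. Parallel arcs are allowed, and $t\neq s$ is reachable from $s$. Non-negative linear costs can be moved to the diagonal of $Q$. An instance is therefore given by a positive semidefinite matrix $Q\ge0$. We fix vectors $a_e\in\mathbb R^p$ with

$$Q_{ee'}=\langle a_e,a_{e'}\rangle\ge 0 .$$

The cost of a path $P$ is $f(P)=\|\sum_{e\in P}a_e\|^2$, and $z^*$ is the minimum cost of an $s$–$t$ path. Vector norms are Euclidean.

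Write $Bx=b$ for the conservation equations of a unit $s$–$t$ flow. Replacing $xx^\top$ by a symmetric matrix $X$ leads to the constraints

$$Bx=b,\qquad BX=bx^\top,\qquad \operatorname{diag}X=x,\qquad X\ge0, \tag{1}$$

$$x_e+x_{e'}-1\le X_{ee'}\le x_e\qquad(e,e'\in A), \tag{2}$$

$$X-xx^\top\succeq0. \tag{3}$$

The *RLT bound* $z_{\rm RLT}$ is the minimum of $\langle Q,X\rangle$ subject to (1) and (2). The *semidefinite bound* $z_{\rm SDP}$ is the minimum subject to (1)–(3). The *gap* of a bound $z$ is $z^*/z$.

By (1), row $e$ of $X$ is a non-negative $s$–$t$ flow of value $x_e$. If $G$ is acyclic, this flow decomposes into paths of total weight $x_e$. All of them contain $e$, because $X_{ee}=x_e$. In this case (2) is redundant. The upper bound is immediate, and the lower bound holds because $x$ minus row $e$ is then a non-negative flow of value $1-x_e$.

Condition (3) says that $x=\mathbb E\,\xi$ and $X=\mathbb E\,\xi\xi^\top$ for some real random vector $\xi$. For any random vector $Y$ we write $\|Y\|_{L^r}=(\mathbb E\|Y\|^r)^{1/r}$.

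## 3. The Semidefinite Bound

**Theorem 3.1.** *Consider a convex QSPP on an acyclic graph, and let $(x,X)$ satisfy (1) and (3). There is a random $s$–$t$ path $P$ with $\Pr[e\in P]=x_e$ for all $e\in A$ and*

$$\mathbb E\sqrt{f(P)}\le O(\log^{7/2}m)\,\sqrt{\langle Q,X\rangle}.$$

*In particular, $z_{\rm SDP}\le z^*\le O(\log^7m)\,z_{\rm SDP}$.*

Following the flow $x$ without memory does not work. Suppose that a path makes $T$ steps on a long ring, and that different positions carry orthonormal cost vectors. Moving steadily in either direction from a random start costs $T$. The flow that averages the two directions, however, defines a simple random walk, whose expected cost is of order $T^{3/2}$. We will restore the missing persistence by perturbing $x$ at logarithmically many scales.

Put $\Phi=\langle Q,X\rangle$. If $\Phi=0$, then $a_e=0$ whenever $x_e>0$, and any path decomposition of $x$ proves the theorem. We therefore assume $\Phi>0$.

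It is convenient to move the costs to the nodes. Delete all arcs with $x_e=0$, and then all isolated nodes. Subdivide each remaining arc $e$, let both halves inherit its entries in $x$ and $X$, and attach $a_e$ to the new node. The old nodes receive the zero vector. Conditions (1) and (3) are preserved, and now $f(P)=\|\sum_{v\in P}a_v\|^2$.

Until the end of Section 3.4, $n$ and $m$ refer to this graph. Both are linear in the original number of arcs. Let $x_v>0$ be the flow through node $v$, with $x_s=x_t=1$, and set

$$L=\lceil\log_2n\rceil,\qquad \Gamma=(L+1)\sqrt\Phi .$$

### 3.1. An Inequality for Test Functions

For $\varphi:V\to\mathbb R^p$ define

$$\|\varphi\|_\infty=\max_v\|\varphi_v\|,\qquad \mathrm{TV}(\varphi)=\sum_{e=(u,v)\in A}x_e\|\varphi_u-\varphi_v\| .$$

The following lemma is the only place where (3) is used.

**Lemma 3.2.** *Every $\varphi:V\to\mathbb R^p$ satisfies*

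$$\sum_vx_v\langle\varphi_v,a_v\rangle\le\sqrt\Phi\,\Big(\|\varphi\|_\infty+L\sqrt{2\|\varphi\|_\infty\mathrm{TV}(\varphi)}\Big).$$

*Proof.* Number the nodes $0,\dots,n-1$ in topological order, so that $s=0$ and $t=n-1$. Let $\xi$ have mean $x$ and second moment matrix $X$. For this proof, prepend to all paths an artificial arc entering $s$, whose coordinate of $\xi$ is identically 1.

Let $A_0$ consist of the artificial arc. For $i\ge1$, let $A_i$ be the set of arcs $(u,v)$ with $u<i\le v$. Every path has exactly one arc in each $A_i$. The path decomposition of the rows of $X$ thus gives

$$\sum_{e\in A_i}X_{ee'}=x_{e'}\ \text{ for all }e',\qquad X_{ee'}=0\ \text{ for distinct }e,e'\in A_i. \tag{4}$$

Write $e^+$ for the head of $e$, and define

$$K_i=\sum_{e\in A_i}\xi_e\,\varphi_{e^+},\qquad U_i=\sum_{e:\,e^+=i}\xi_e\,a_i,\qquad S_J=\sum_{i\in J\cap V}U_i .$$

By (4), $\mathbb E\langle K_i,U_i\rangle=x_i\langle\varphi_i,a_i\rangle$. Moreover $\mathbb E\|S_V\|^2=\Phi$, and $\mathbb E\langle U_i,U_j\rangle\ge0$ for all $i,j$. Hence every family of disjoint intervals $J$ satisfies

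$$\sum_J\mathbb E\|S_J\|^2\le\Phi. \tag{5}$$

Next let $i<j$. Expanding the square and using (4),

$$\mathbb E\|K_j-K_i\|^2=\sum_{e\in A_i,\,e'\in A_j}X_{ee'}\|\varphi_{e^+}-\varphi_{e'^+}\|^2\le2\|\varphi\|_\infty\sum_{e\in A_i,\,e'\in A_j}X_{ee'}\|\varphi_{e^+}-\varphi_{e'^+}\| .$$

Decompose row $e$ into paths, and apply the triangle inequality along each path from $e^+$ to the head of its arc in $A_j$. All arcs of this subpath have their tails in $[i,j)$. Summing over $e\in A_i$ and using (4) again, we obtain

$$\mathbb E\|K_j-K_i\|^2\le2\|\varphi\|_\infty\sum_{e=(u,v):\ i\le u<j}x_e\|\varphi_u-\varphi_v\|. \tag{6}$$

Telescoping $K_i-K_0$ along the binary expansion of $i$ gives

$$\sum_i\langle K_i,U_i\rangle=\langle K_0,S_V\rangle+\sum_{l=0}^{L-1}\sum_r\big\langle K_{r+2^l}-K_r,\ S_{[r+2^l,\,r+2^{l+1})}\big\rangle,$$

where $r$ runs over the non-negative multiples of $2^{l+1}$ with $r+2^l<n$. Since $K_0=\varphi_s$, the first term has expectation at most $\|\varphi\|_\infty\sqrt\Phi$. For fixed $l$, the Cauchy–Schwarz inequality together with (5) and (6) bounds the expectation of the inner sum by $\sqrt{2\|\varphi\|_\infty\mathrm{TV}(\varphi)\,\Phi}$. □

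### 3.2. A Decomposition of the Costs

For $F:A\to\mathbb R^p$, let $(\operatorname{div}F)_v$ be the sum of $F$ over the arcs leaving $v$ minus its sum over the arcs entering $v$.

**Lemma 3.3.** *There are $R:V\to\mathbb R^p$ and $E^1,\dots,E^L:A\to\mathbb R^p$ such that, with $D^j=\operatorname{div}E^j$,*

$$x_va_v=R_v+\sum_{j=1}^LD^j_v\qquad(v\in V), \tag{7}$$

$$\sum_v\|R_v\|\le\Gamma,\qquad\|E^j_e\|\le3\cdot2^{-j}\Gamma x_e\quad(e\in A),\qquad\sum_v\|D^j_v\|\le\tfrac32\,2^j\Gamma. \tag{8}$$

*Proof.* For $0\le j\le L$, consider the set of all functions $\operatorname{div}F^j+R^j$ with

$$\|F^j_e\|\le2^{-j}\Gamma x_e\quad(e\in A),\qquad\sum_v\|R^j_v\|\le2^j\Gamma .$$

This set is compact and convex. Its support function at $\varphi$ is

$$\Gamma\big(2^{-j}\mathrm{TV}(\varphi)+2^j\|\varphi\|_\infty\big),$$

which is at least the right-hand side in Lemma 3.2 by the inequality of arithmetic and geometric means. By the separation theorem, we can therefore choose $F^j$ and $R^j$ with $x_va_v=(\operatorname{div}F^j)_v+R^j_v$ for all $v$.

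For $j=L$ we may take $F^L=0$, because

$$\sum_vx_v\|a_v\|\le\Big(n\sum_vx_v\|a_v\|^2\Big)^{1/2}\le\sqrt{n\Phi}\le2^L\Gamma .$$

Set $R=R^0$ and $E^j=F^{j-1}-F^j$. Then $D^j=R^j-R^{j-1}$, and (7) and (8) follow. □

### 3.3. The Rounding Procedure

Let $\kappa=\sqrt{2\ln(24L(n+m))}$. Define $\Omega$ as the set of all $g\in\{-1,1\}^p$ such that

$$|\langle g,w\rangle|\le\kappa\|w\|\quad\text{for each of the vectors } w=E^j_e \text{ and } w=D^j_v .$$

We call the elements of $\Omega$ *labels*. By Hoeffding's inequality and a union bound, $|\Omega|\ge\frac{11}{12}2^p$. Since $\Omega=-\Omega$, a uniform label has mean zero.

Let $C$ be the second moment matrix of a uniform label. For a unit vector $w$ and uniform $g\in\{-1,1\}^p$ we have $\mathbb E\langle g,w\rangle^2=1$ and $\mathbb E\langle g,w\rangle^4\le3$. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $\sqrt{3/12}$ to the second moment. Thus

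$$C\succeq\tfrac12I. \tag{9}$$

Define

$$\tau_j=\frac{2^j}{12L\kappa\Gamma},\qquad\lambda^j_v=\tau_j\kappa\|D^j_v\|,\qquad u^j_v=\frac{\tau_jD^j_v}{\lambda^j_v},$$

with $u^j_v=0$ if $D^j_v=0$. Then $\|u^j_v\|\le1$, and $|\langle g,u^j_v\rangle|\le1$ for every label $g$. From (8) we get $\|D^j_v\|\le6\cdot2^{-j}\Gamma x_v$, and

$$\lambda^j_v\le\frac{x_v}{2L},\qquad\sum_v\lambda^j_v\le\frac{4^j}{8L}. \tag{10}$$

A tuple $\omega=(g_1,\dots,g_L)\in\Omega^L$ determines perturbed arc values

$$y_e(\omega)=x_e+\sum_{j=1}^L\tau_j\langle g_j,E^j_e\rangle\in\big[\tfrac34x_e,\tfrac54x_e\big].$$

Let $\mathrm{in}_v(\omega)$ and $\mathrm{out}_v(\omega)$ be their sums over the arcs entering and leaving $v$, with the convention $\mathrm{in}_s=\mathrm{out}_t=1$. Both lie in $[\frac34x_v,\frac54x_v]$, and

$$\mathrm{out}_v(\omega)-\mathrm{in}_v(\omega)=\sum_j\lambda^j_v\langle g_j,u^j_v\rangle. \tag{11}$$

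The path $P$ is generated as follows.

- *Step 1.* Start at $v=s$ with a uniformly random $\omega\in\Omega^L$.
- *Step 2.* Choose at most one level $j$, each with probability $\lambda^j_v/\mathrm{in}_v(\omega)$. If $j$ is chosen, perform a *$j$-refresh*: keep $g_1,\dots,g_{j-1}$, redraw $g_j$ from the distribution $g\mapsto(1+\langle g,u^j_v\rangle)/|\Omega|$, and redraw $g_{j+1},\dots,g_L$ uniformly. All draws are independent.
- *Step 3.* If $v=t$, stop. Otherwise leave $v$ along arc $e$ with probability $y_e(\omega)/\mathrm{out}_v(\omega)$, using the current labels, and go to Step 2 at the head of $e$.

By (10), the probabilities in Step 2 sum to at most $2/3$.

**Lemma 3.4.** *The walk arrives at $v$ with labels $\omega$ with probability $\mathrm{in}_v(\omega)/|\Omega|^L$. It completes Step 2 at $v$ with labels $\omega$ with probability $\mathrm{out}_v(\omega)/|\Omega|^L$. Moreover, $\Pr[e\in P]=x_e$ for every arc $e$.*

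*Proof.* We use induction along the topological order. The arrival formula holds at $s$. If it holds at $v$, then

$$\Pr[\text{arrival at $v$ with labels $\omega$, followed by a $j$-refresh}]=\lambda^j_v/|\Omega|^L, \tag{12}$$

which does not depend on $\omega$. The probability of completing Step 2 with labels $\omega$ is therefore $|\Omega|^{-L}$ times

$$\mathrm{in}_v(\omega)-\sum_j\lambda^j_v+\sum_j\lambda^j_v\big(1+\langle g_j,u^j_v\rangle\big).$$

By (11), this expression equals $\mathrm{out}_v(\omega)$. Hence each arc $e$ leaving $v$ is traversed with labels $\omega$ with probability $y_e(\omega)/|\Omega|^L$. Summing over entering arcs continues the induction. Summing over $\omega$ gives $\Pr[e\in P]=x_e$. □

### 3.4. The Cost of the Rounded Path

For $v\in P$, let $\omega_v$ denote the labels on arrival at $v$. Define

$$T_0=\sum_{v\in P}\frac{R_v}{\mathrm{in}_v(\omega_v)},\qquad T_j=\sum_{v\in P}\frac{D^j_v}{\mathrm{in}_v(\omega_v)}\quad(1\le j\le L).$$

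The next lemma is the core of the analysis. A label has norm $\sqrt p$, but the place where it is discarded reveals only $O(\log n)$ bits about it. Its conditional mean given that place is therefore short.

**Lemma 3.5.** *For $1\le j\le L$ we have $\|T_j\|_{L^2}\le60\,\kappa^2L\,\Gamma\,(2^{-j}+L^{-1/2})$.*

*Proof.* Fix $j$, and put $\Lambda=1+4^j/(6L)$. Let $W$ be the sum of $u^j_v$ over the nodes $v$ at which a $j$-refresh occurs. Then

$$W-\tau_jT_j=\sum_vu^j_v\Big(\mathbf 1[\text{$j$-refresh at }v]-\mathbf 1[v\in P]\frac{\lambda^j_v}{\mathrm{in}_v(\omega_v)}\Big).$$

In topological order, the summands are martingale differences. By (12) and (10),

$$\|W-\tau_jT_j\|_{L^2}^2\le\sum_v\lambda^j_v\le\Lambda. \tag{13}$$

It remains to bound $W$.

*Stops and legs.* Call the start of the walk, its end, and every $i$-refresh with $i\le j$ a *stop*. The *state* of an $i$-refresh at $v$ is $(v,i,g_1,\dots,g_{i-1})$. The start and the end each have a single special state. Every state occurs at most once, and states that can occur together always occur in the same order.

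A refresh discards all labels not recorded in its state. Hence, given that a state occurs, everything before it is independent of everything after it. Here the discarded labels belong to the past and the newly drawn labels to the future.

A *leg* is the possibly empty part of the walk between two consecutive stops. The labels $g_1,\dots,g_j$ are constant on a leg. By (10) and (12), the expected number of legs is

$$1+\sum_{i\le j}\sum_v\lambda^i_v\le\Lambda .$$

For states $\alpha$ and $\beta$, let $Z(\alpha,\beta)$ be the expectation of $g_j$ on the leg from $\alpha$ to $\beta$, conditional on these being consecutive stops.

*Means of $Z$.* Given that $\alpha$ occurs, the mean of $Z$ on the leg leaving $\alpha$ is the mean of the newly drawn $g_j$. This is

$$\mu_\alpha=\begin{cases}Cu^j_v&\text{if $\alpha$ is a $j$-refresh at $v$,}\\0&\text{otherwise.}\end{cases}$$

Given that $\beta$ occurs, the mean of $Z$ on the leg entering $\beta$ is the mean of the incoming $g_j$. This label is uniform, so the mean is zero. For a refresh, uniformity follows from (12), since the state does not record $g_j$. For the end, it follows from Lemma 3.4 and $\mathrm{out}_t=1$.

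*Size of $Z$.* Let $H$ denote entropy in nats. A random sign with mean $r$ has entropy at most $\ln2-r^2/2$. By subadditivity, every random $g\in\{-1,1\}^p$ satisfies

$$\|\mathbb Eg\|^2\le2\big(p\ln2-H(g)\big). \tag{14}$$

Condition on the occurrence of $\alpha$. Let $\beta$ be the next state, and consider the labels on the leg between them. The label $g_j$ is independent of $g_1,\dots,g_{j-1}$, and its point probabilities are at most $2/|\Omega|\le3\cdot2^{-p}$. Once $g_1,\dots,g_{j-1}$ are known, $\beta$ has at most $nL+1$ possible values. Consequently,

$$H(g_j\mid\beta)\ge H(g_j\mid\beta,g_1,\dots,g_{j-1})\ge p\ln2-\ln3-\ln(nL+1).$$

Applying (14) for each value of $\beta$ and averaging gives

$$\mathbb E\big[\|Z(\alpha,\beta)\|^2\ \big|\ \alpha\text{ occurs}\big]\le2\ln\big(3(nL+1)\big)\le\kappa^2.$$

Summing over $\alpha$, we obtain

$$\mathbb E\sum_{\text{legs }(\alpha,\beta)}\|Z(\alpha,\beta)\|^2\le\kappa^2\Lambda. \tag{15}$$

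*Two orthogonal sums.* By the formula for $\mu_\alpha$,

$$CW=\sum_{\text{legs }(\alpha,\beta)}Z(\alpha,\beta)-\sum_{\text{legs }(\alpha,\beta)}\big(Z(\alpha,\beta)-\mu_\alpha\big).$$

Index the terms of the first sum by the state $\beta$, with value zero if $\beta$ does not occur. Let $\beta$ precede $\beta'$. Given that $\beta$ occurs, its term depends only on the past and has mean zero, while the term of $\beta'$ depends only on the future. The terms are therefore orthogonal in $L^2$.

Index the terms of the second sum by $\alpha$, and let $\alpha'$ precede $\alpha$. Given that $\alpha$ occurs, its term depends only on the future and has mean zero, while the term of $\alpha'$ depends only on the past. These terms are orthogonal as well.

Subtracting $\mu_\alpha$ does not increase the conditional second moment. By (15), each of the two sums thus has $L^2$ norm at most $\kappa\sqrt\Lambda$. With (9) we get $\|W\|_{L^2}\le4\kappa\sqrt\Lambda$, and (13) yields

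$$\|T_j\|_{L^2}\le\frac{5\kappa\sqrt\Lambda}{\tau_j}=60\,\kappa^2L\,\Gamma\,2^{-j}\sqrt\Lambda .$$

Finally, $2^{-j}\sqrt\Lambda\le2^{-j}+L^{-1/2}$. □

*Proof of Theorem 3.1.* The arc probabilities are given by Lemma 3.4. By (7),

$$\sum_{v\in P}\frac{x_v}{\mathrm{in}_v(\omega_v)}\,a_v=\sum_{j=0}^LT_j .$$

All coefficients on the left are at least $4/5$, and the vectors $a_v$ have non-negative inner products. Therefore

$$\sqrt{f(P)}\le\tfrac54\sum_{j=0}^L\|T_j\| .$$

Lemma 3.4 and (8) give $\mathbb E\|T_0\|\le\sum_v\|R_v\|\le\Gamma$. Together with Lemma 3.5,

$$\mathbb E\sqrt{f(P)}\le\tfrac54\Big(1+60\kappa^2L\big(1+\sqrt L\big)\Big)(L+1)\sqrt\Phi .$$

Both $L$ and $\kappa^2$ are $O(\log m)$, which proves the theorem. □

The proof is constructive. Lemma 3.3 amounts to $L$ second-order cone feasibility problems, and each label can be drawn by rejection sampling with a constant expected number of trials.

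### 3.5. Consequences

The *time expansion* of $G$ has nodes $(v,i)$ for $0\le i<n$, with source $(s,0)$ and target $(t,n-1)$. Each arc $e=(u,v)$ has a copy from $(u,i)$ to $(v,i+1)$ with vector $a_e$. There are also arcs from $(t,i)$ to $(t,i+1)$ with vector zero.

**Corollary 3.6.** *For a convex QSPP on an arbitrary directed graph, the semidefinite bound $z$ of the time expansion satisfies $z\le z^*\le O(\log^7m)\,z$.*

*Proof.* Every $s$–$t$ path of $G$ appears in the expansion with the same cost. Conversely, a path of the expansion is a walk in $G$, and deleting its cycles does not increase its cost, since $Q\ge0$. The two optima are thus equal. The expansion is acyclic and has $O(m^2)$ arcs, so Theorem 3.1 applies. □

Because the rounding preserves $x$, it also applies to variance-constrained paths, with almost no loss in the mean.

**Corollary 3.7.** *Under the assumptions of Theorem 3.1, let $c\ge0$ and $0<\varepsilon<1$. Some path $P$ satisfies both $c(P)\le c^\top x/(1-\varepsilon)$ and $f(P)\le O(\varepsilon^{-2}\log^7m)\langle Q,X\rangle$.*

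*Proof.* By Markov's inequality, the second bound holds with probability at least $1-\varepsilon$. Conditional on this event, the expectation of $c(P)$ is at most $c^\top x/(1-\varepsilon)$. □

## 4. Instances with a Large Semidefinite Gap

### 4.1. Series-Parallel Graphs

The following construction substitutes an unsatisfiable parity system into itself. Recursive series-parallel instances are also used in [5, 17].

**Theorem 4.1.** *For every $\ell\ge1$ there is a convex QSPP on a series-parallel graph with $16^\ell$ arcs such that $z^*\ge(1+\ell/8)\,z_{\rm SDP}$.*

*Proof.* For $i\in\{1,2,3,4\}$, an *option of stage $i$* is a sign vector $\sigma=(\sigma_j)_{j\ne i}$ of length three, whose product is $-1$ if $i=1$ and $+1$ otherwise. Each stage has four options. Two options $(i,\sigma)$ and $(j,\sigma')$ with $i\ne j$ *conflict* if $\sigma_j\ne\sigma'_i$. Any choice of one option per stage contains a conflict, since otherwise the product of all twelve signs would be $+1$.

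Take orthonormal vectors $w_0$ and $w_{\{i,j\},\pm1}$. Let $M$ be the Gram matrix of the sixteen unit vectors

$$\tfrac12\Big(w_0+\sum_{j\ne i}\operatorname{sgn}(j-i)\,w_{\{i,j\},\sigma_j}\Big).$$

Its entry is $1/2$ for distinct options of the same stage, $1/4$ for conflicting options, and zero for all other distinct pairs. Writing $J$ for an all-ones matrix, we have $M\succeq J/4$.

Let $G_0$ be a single arc with $Q_0=(1)$. The graph $G_\ell$ consists of four stages in series. Each stage has four parallel copies of $G_{\ell-1}$, one per option. Put

$$Q_\ell=I\otimes Q_{\ell-1}+4^{1-\ell}(M-I)\otimes J .$$

This matrix is non-negative. By induction it is also positive semidefinite, because

$$Q_\ell=I\otimes(Q_{\ell-1}-4^{1-\ell}J)+4^{1-\ell}M\otimes J\succeq4^{-\ell}J .$$

A path in $G_\ell$ has $4^{\ell-1}$ arcs in each stage and uses two conflicting copies. The optimal values therefore satisfy

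$$z^*_\ell\ge4z^*_{\ell-1}+2\cdot4^{-\ell}\cdot16^{\ell-1}=4z^*_{\ell-1}+4^\ell/8 ,$$

and so $z^*_\ell\ge4^\ell(1+\ell/8)$.

For the semidefinite solution, take independent uniform signs $\zeta_{\{i,j\}}$ and set

$$\xi_{i,\sigma}=\tfrac14\Big(1+\sum_{j\ne i}\sigma_j\zeta_{\{i,j\}}\Big).$$

These variables sum to 1 in every stage, and their first and second moments all equal $1/4$. The matrix $X_1=\mathbb E\,\xi\xi^\top$ vanishes on distinct options of the same stage. Across stages its entries are $(1+\sigma_j\sigma'_i)/16$. Hence $X_1\ge0$, $\operatorname{tr}X_1=4$ and $\langle M-I,X_1\rangle=0$.

The tensor product of $\ell$ independent copies of $\xi$ always satisfies the flow equations of $G_\ell$. Its moments thus satisfy (1) and (3), and therefore (2). The objective value is $\langle Q_\ell,X_1^{\otimes\ell}\rangle=4^\ell$. □

### 4.2. Graphs with Cycles

**Theorem 4.2.** *There are convex QSPP instances on graphs with cycles, with $n$ arbitrarily large, such that $z^*\ge(\sqrt n/6)\,z_{\rm SDP}$.*

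*Proof.* Let $N\ge3$ and $\varepsilon=1/N$. Join $s$ to $t$ by $N$ internally disjoint lanes of $N$ links each, so that $n\le N^2$. Every link consists of two forward arcs and two backward arcs. The forward arcs of lane $i$ carry the $i$th unit vector, and the backward arcs carry zero. Then $z^*=N^2$.

Set $x_e=\varepsilon$ on forward arcs and $x_e=\varepsilon/2$ on backward arcs. For arcs of different links set $X_{ee'}=x_ex_{e'}$. Within a link, set $X_{ee}=x_e$ and

$$X_{ee'}=\begin{cases}0&\text{for the two forward arcs,}\\ \varepsilon(1-\varepsilon)/2&\text{for a forward and a backward arc,}\\ \varepsilon(1-3\varepsilon)/2&\text{for the two backward arcs.}\end{cases}$$

Then $Bx=b$, $X\ge0$ and (2) hold. The matrix $X-xx^\top$ has one diagonal block per link. With the forward arcs listed first, a block has the eigenvectors

$$(1,1,-1,-1),\quad(1,-1,0,0),\quad(0,0,1,-1),\quad(1,1,1,1),$$

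with eigenvalues $0$, $\varepsilon$, $3\varepsilon^2/2$ and $2\varepsilon(1-2\varepsilon)$. This proves (3). On each link, every row of $B$ is a multiple of the first eigenvector, so $BX=bx^\top$. Finally,

$$\langle Q,X\rangle=x^\top Qx+\langle Q,X-xx^\top\rangle=4N+N^2(2\varepsilon-4\varepsilon^2)\le6N .$$

The gap is thus at least $N/6\ge\sqrt n/6$. □

## 5. Linear Bounds

In this section the graph is a *chain* with $n$ stages. Its nodes are $0,\dots,n$, and stage $i$ consists of $q$ parallel arcs from $i-1$ to $i$.

### 5.1. Bounds of Gilmore–Lawler Type

**Proposition 5.1.** *On the chain with $q=2$ there is a convex QSPP with $z^*\ge n^2/2$ for which $z_{\rm RLT}$ and all three lower bounds of [20] are at most $n$, regardless of the number of reformulation steps.*

*Proof.* Give each stage one red and one blue arc. Let $Q_{ee'}=1$ if $e$ and $e'$ have the same color, and $Q_{ee'}=0$ otherwise. Then $z^*\ge n^2/2$.

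Put $x_e=X_{ee}=1/2$. Put $X_{ee'}=1/2$ for differently colored arcs of different stages, and let all other entries vanish. This point satisfies (1) and (2) and has value $n$.

A reformulation step of [20] shifts cost between symmetric entries, or moves cost to the linear term by means of node potentials and the identity $x_e^2=x_e$. By (1), these operations preserve the value of $(x,X)$. The remaining quadratic costs are non-negative. Hence the new linear cost of $x$, and with it the resulting bound, is at most $n$. The Gilmore–Lawler bound is the result of one such step.

In the relaxation of the mixed integer program of [20], set $y_e=\sum_{e'}Q_{ee'}X_{ee'}$. The two families of constraints on $y_e$ hold because twice row $e$ of $X$ is a path through $e$, and twice the difference between $x$ and this row is also a path. The value is again $n$. □

### 5.2. Arbitrary Linear Relaxations

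One could hope to repair this by adding variables and valid inequalities. A *cost-independent linear relaxation* for a graph $G$ consists of:

- a polyhedron $\Pi$ in any dimension and a point $\pi(P)\in\Pi$ for every $s$–$t$ path, both depending only on $G$;
- for every convex instance on $G$, an affine function that takes the value $f(P)$ at $\pi(P)$ for all paths $P$.

Its bound is the infimum of this function over $\Pi$. Its *size* is the number of inequalities describing $\Pi$, and equations are free. The definition includes every RLT level and every fixed family of valid inequalities. It does not cover constraints derived from $Q$, such as tangent planes of the objective.

**Theorem 5.2.** *Let $h$ be a power of two with $2\le h\le n$, and consider the chain with $n$ stages and $q=n^{24}$. For every cost-independent linear relaxation of size less than $n^{h-1}/3-1$, there is a convex instance with $Q\in\{0,1\}^{A\times A}$ whose optimum is at least $n^2/h$ and whose bound is less than $2n$.*

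Since $m=n^{25}$, polynomial size forces a gap of $\Omega(n)$. For fixed $0<\varepsilon<1$, size $2^{n^\varepsilon}$ forces a gap of $\Omega(n^{1-\varepsilon})$.

*Proof.* Identify paths with vectors $y\in[q]^n$, and let $\mathcal C=\mathbb F_2^{\log_2h}$ be a set of $h$ colors. A coloring $\chi=(\chi_i)_{i\le n}$ with $\chi_i:[q]\to\mathcal C$ defines an instance in which $Q_{ee'}=1$ for arcs of equal color and $Q_{ee'}=0$ otherwise. Write $\chi(y)=(\chi_i(y_i))_i$. With $z=\chi(y)$, the cost of $y$ is

$$f_\chi(y)=\sum_{i,j}\mathbf 1[z_i=z_j]\ge n^2/h .$$

*A signed density.* For $\alpha\in\mathcal C^n$ let $\psi_\alpha(z)=(-1)^{\sum_i\alpha_i\cdot z_i}$, and let $|\alpha|$ be the number of nonzero coordinates of $\alpha$. For $|\alpha|\le h$, let $c_\alpha$ be the mean of $\psi_\alpha$ when the coordinates in the support of $\alpha$ receive uniformly random *distinct* colors. The mean is unchanged if distinct colors are drawn on a larger set of at most $h$ coordinates. Define

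$$\rho=\sum_{|\alpha|\le h}c_\alpha\psi_\alpha .$$

The sum has at most $(nh)^h$ terms, so $|\rho|\le n^{2h}$.

If $\phi$ depends on at most $h$ coordinates and $z$ is uniform, then $\mathbb E[\rho(z)\phi(z)]$ is the mean of $\phi$ under distinct random colors on those coordinates. For uniform $\chi$ and $y$, the vector $\chi(y)$ is uniform. Hence

$$\mathbb E_{\chi,y}\big[\rho(\chi(y))\,(f_\chi(y)-2n)\big]=-n. \tag{16}$$

*The main estimate.* Write $r_-=\max\{-r,0\}$. We claim that every $Y\subseteq[q]^n$ satisfies

$$\mathbb E_\chi\Big[\Big(\mathbb E_y\big[\rho(\chi(y))\,\mathbf 1_Y(y)\big]\Big)_-\Big]\le3n^{-h}. \tag{17}$$

We partition $Y$ greedily. While the remaining set $Y'$ has density greater than $q^{-h/4}$ in $[q]^n$, choose an inclusion-maximal $I\subseteq[n]$ for which some $u\in[q]^I$ satisfies

$$\Pr_{y\in Y'}[y_I=u]\ge q^{-|I|/2}.$$

The empty set always qualifies. Remove the part $Y''=\{y\in Y':y_I=u\}$. Its density lies between $q^{-h/4-|I|/2}$ and $q^{-|I|}$, so $|I|\le h/2$. By maximality,

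$$\Pr_{y\in Y''}[y_S=u']\le q^{-|S|/2}\qquad\text{for all }S\subseteq[n]\setminus I\text{ and }u'\in[q]^S. \tag{18}$$

The final remainder contributes at most $n^{2h}q^{-h/4}=n^{-4h}$ to (17).

Fix a part $Y''$. For $\beta\in\mathcal C^n$ supported outside $I$, put $p_\beta(\chi)=\mathbb E_{y\in Y''}\psi_\beta(\chi(y))$. If $|\beta|=k$, this is a multilinear polynomial of degree $k$ in the independent uniform signs $(-1)^{\beta_i\cdot\chi_i(r)}$, where $\beta_i\ne0$ and $r\in[q]$. By (18), its squared coefficients sum to at most $q^{-k/2}$.

Bonami's inequality states that a polynomial $\phi$ of degree $k$ in independent uniform signs satisfies $\|\phi\|_{L^h}\le(h-1)^{k/2}\|\phi\|_{L^2}$ for $h\ge2$ [8, 10]. There are at most $n^{2k}$ vectors $\beta$ with $|\beta|=k$. Hence

$$\sum_{|\beta|=k}\|p_\beta\|_{L^h}\le\theta^k,\qquad\text{where }\theta=n^{5/2}q^{-1/4}=n^{-7/2}\le\tfrac14. \tag{19}$$

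For a given $\chi$, the colors $z_I$ are constant on $Y''$. Thus

$$\mathbb E_{y\in Y''}\rho(\chi(y))=\sum_\beta w_\beta p_\beta,\qquad w_\beta=\sum_{\substack{\operatorname{supp}\alpha\subseteq I\\ |\alpha|+|\beta|\le h}}c_{\alpha+\beta}\,\psi_\alpha(z_I).$$

We always have $|w_\beta|\le h^{|I|}\le n^{h/2}$. If $|\beta|\le h/2$, the sum includes every $\alpha$ supported in $I$, and therefore

$$w_\beta=h^{|I|}\,\mathbb E\big[\mathbf 1[z'_I=z_I]\,\psi_\beta(z')\big],$$

where $z'$ consists of distinct random colors on $I\cup\operatorname{supp}\beta$. In this case $|w_\beta|\le w_0$.

Let $U$ be the sum of $|p_\beta|$ over $1\le|\beta|\le h/2$, and let $U'$ be the sum over $|\beta|>h/2$. Since $p_0=1$ and $(1-U)_-\le U^h$,

$$\Big(\sum_\beta w_\beta p_\beta\Big)_-\le n^{h/2}\,(U^h+U').$$

By (19), $\mathbb EU^h\le(2\theta)^h\le\theta^{h/2}$ and $\mathbb EU'\le\theta^{h/2}$. The expected negative part is thus at most $2n^{-5h/4}$. Weighting the parts by their densities and adding the remainder proves (17).

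*Duality.* Suppose that a relaxation of size $N$ has bound at least $2n$ for every coloring. Farkas' lemma, evaluated at the points $\pi(y)$, gives

$$f_\chi(y)-2n=\sum_{r=0}^N\gamma_r(\chi)\,\delta_r(y)$$

with $\gamma_r,\delta_r\ge0$. Here $\delta_0=1$, and $\delta_r$ is the slack of the $r$th inequality. Each product is at most $n^2$. After dropping zero terms and rescaling, we may assume $\delta_r\le1$ and $\gamma_r\le n^2$.

Each $\delta_r$ is now an average of indicator functions. By (17),

$$\mathbb E_{\chi,y}\big[\rho(\chi(y))\,\gamma_r(\chi)\,\delta_r(y)\big]\ge-3n^{2-h}.$$

Comparison with (16) gives $n\le3(N+1)n^{2-h}$, that is, $N\ge n^{h-1}/3-1$. □

On these chains the trade-off is tight, up to a constant factor in the exponent of the size.

**Proposition 5.3.** *For the convex QSPP on a chain with $n$ stages, $z^*\le2z_{\rm SDP}$. For $2\le h\le n$, there is a cost-independent linear relaxation of size at most $m^h$ with gap at most $1+n/h$.*

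*Proof.* Choosing one arc per stage independently according to $x$ gives

$$z^*\le x^\top Qx+\sum_eQ_{ee}x_e\le x^\top Qx+\langle Q,X\rangle .$$

Under (3) we have $x^\top Qx\le\langle Q,X\rangle$, which proves the first claim.

For the second, introduce for every set of $h$ stages a probability distribution on the choices of arcs in these stages. Require that its single and pairwise marginals agree with $x$ and $X$. Pick $h$ stages uniformly, draw their arcs from the corresponding distribution, and let $S$ be the sum of their vectors. Then

$$(h/n)^2\,x^\top Qx=\|\mathbb ES\|^2\le\mathbb E\|S\|^2\le(h/n)\langle Q,X\rangle .$$

Substituting this into the first inequality completes the proof. □

## 6. Conclusion

We showed that the standard semidefinite bound for the convex QSPP has a worst-case gap between $\Omega(\log m)$ and $O(\log^7m)$ on acyclic graphs, and that time expansion carries the upper bound over to all graphs. Cost-independent linear relaxations of polynomial size lose a factor $\Omega(n)$ on chains of parallel arcs. These are worst-case statements, and they do not predict which bound gives the faster Branch-and-Bound algorithm on a particular family of instances.

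We have not optimized the exponent 7, and it remains open whether the semidefinite gap on acyclic graphs is $\Theta(\log m)$. After subdividing parallel arcs, Theorem 5.2 still gives a polynomial gap on simple graphs, but with a smaller exponent, and the right exponent is unknown. Finally, our analysis uses the non-negativity of $Q$ to compare parts of a path with the whole and to remove the weights $x_v/\mathrm{in}_v$. It would be useful to identify covariance matrices with negative entries for which both steps remain valid.
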